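# Greedy rankings that no linear order can imitate

Claude

*Autonomous unpublished manuscript*

**Abstract** In the ranking model of Faigle, Kern and Peis, the greedy algorithm for a packing linear program chooses its next set as a function of the elements that are still available. Classical greedy algorithms scan a fixed list instead. We show that a ranking function which is optimal for all capacities cannot in general be replaced by a list, even approximately. On $n$ elements the best list may lose a factor $\Omega(n)$, which is the largest possible order. Random lists may lose a polynomial factor, and a constant-factor approximation may require the best of $2^{\Omega(n)}$ lists. The separation occurs already for maximum flows: there are acyclic networks with $m$ arcs on which a ranking function is always optimal, while every fixed order of the paths loses a factor $\Omega(m^{0.278})$ for some capacities. For explicitly given families with unit values, the existence of an always optimal list is decidable in polynomial time, whereas the existence of an always optimal ranking function is coNP-complete.

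## 1 Introduction

A greedy algorithm for a packing problem selects one set after another and uses each as much as the remaining capacities allow. Traditionally, the sets are taken from a list that is drawn up before the capacities are known. This is Hoffman's framework [14]. It contains the Monge sequences of transportation problems [1,2,13] and the greedy algorithms on lattices of Frank [10] and of Dietrich and Hoffman [7]. It also contains the uppermost path algorithm of Ford and Fulkerson [9] (see Matuschke and Peis [17]).

Building on the choice functions of Fujishige [11], Faigle, Kern and Peis [8] replace the list by a *ranking function*. Such a function names a most valuable set within each subset of the ground set, and its choices for different subsets may be unrelated. They prove that the resulting algorithm is optimal for all capacities precisely when the structure is convex in their sense. Yet the convex structures obtained in [8, Sect. 6] come from partial orders, and a linear extension serves as a list for each of them. This suggests a question: *if some ranking function is always optimal, is some list always optimal, or at least nearly so?*

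We show that the answer is no, and we determine the order of magnitude of the loss. For unit values, the performance ratio of the best list obeys a min-max formula (Theorem 3.1). With it we construct convex structures on $n$ elements for which this ratio is $\Omega(n)$ (Theorem 4.1). Since every list achieves the ratio $n$, convexity improves the general guarantee for lists by at most a constant factor. A polynomial loss persists for random lists, and exponentially many lists may be needed for a constant ratio (Theorem 4.2).

The two models also differ in complexity. Alon et al. [2] find Monge sequences in polynomial time, and a similar elimination finds optimal lists for all explicitly given families with unit values. In contrast, the existence of an optimal ranking function is coNP-complete for such families, and coNP-hard for transportation problems with profits 1 and 2 (Theorem 5.1). Finally, we exhibit acyclic networks in which a ranking function always yields a maximum flow while every list of the paths loses a polynomial factor (Theorem 6.1). So no theory that produces a list, such as that of supermodular functions on consecutive orders, accounts for all greedily solvable flow problems.

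The closest earlier separations that we know concern the priority algorithms of Borodin, Nielsen and Rackoff [4] (see also [19] for complexity questions about them). For example, Davis and Impagliazzo [6] show that adaptive priorities find shortest paths, while fixed priorities do not approximate them. There, the graph is revealed item by item. Here, the whole set system is known and the list may be tailored to it. Indeed, Dijkstra's algorithm is a list algorithm in the present sense [8, Sect. 6.4.1].

## 2 Rankings and lists

Let $\mathcal F$ be a non-empty family of non-empty subsets of a set $N$ of size $n$, and let $v:\mathcal F\to\mathbb R_{>0}$ be a valuation. Put $\mathcal F(X)=\{F\in\mathcal F\mid F\subseteq X\}$. The family is a *clutter* if no member contains another. For capacities $c\in\mathbb R^N_+$, we consider

$$\operatorname{opt}(c)=\max\Big\{\sum_{F\in\mathcal F} v(F)y_F \;\Big|\; y\ge 0,\ \sum_{F\ni p}y_F\le c_p\ \ \forall p\in N\Big\}.\tag{1}$$

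A *ranking function* $\mu$ assigns to each $X\subseteq N$ with $\mathcal F(X)\neq\emptyset$ a member $\mu(X)\in\mathcal F(X)$ of largest value. It drives the following algorithm from [8].

**Greedy Algorithm.** Start with $X=N$, $\gamma=c$ and $y=0$. While $\mathcal F(X)\ne\emptyset$:

1. Let $F=\mu(X)$ and choose $p\in F$ with $\gamma_p$ minimal.
2. Set $y_F=\gamma_p$, subtract $y_F$ from $\gamma$ on $F$, and delete $p$ from $X$.

We call $\mu$ *exact* if every run, for every $c\geq 0$, solves (1). By [8, Theorem 5.1], this is the convexity of $(\mathcal F,v,\mu)$. We call $(\mathcal F,v)$ *rankable* if it has an exact ranking function.

A *list* $L$ is a linear order of $\mathcal F$ along which $v$ does not increase. It defines the ranking function that takes the first member of $\mathcal F(X)$. The algorithm then scans $L$ and makes each $y_F$ as large as possible, so it returns the lexicographically maximal feasible vector. Let $L(c)$ be the objective value of this vector. The *list ratio* $\rho$ of $(\mathcal F,v)$ is the least number for which some list satisfies

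$$\operatorname{opt}(c)\le\rho\, L(c)\quad\text{for all }c\ge0 .$$

The standard primal-dual argument bounds it.

**Proposition 2.1** *Every list $L$ satisfies $\operatorname{opt}(c)\le n\,L(c)$ for all $c\geq 0$.*

*Proof* Let a run select $M_1,\dots,M_k$ and delete $p_1,\dots,p_k$. Put $x_{p_i}=v(M_i)$, and $x_p=0$ elsewhere. If $p_i$ is the first deleted element of $F\in\mathcal F$, then $v(F)\le v(M_i)\le x(F)$. So $x$ is feasible for the dual of (1). All $p_i$ are saturated, whence

$$\operatorname{opt}(c)\le\langle c,x\rangle=\sum_j y_{M_j}\,x(M_j).$$

Now $p_i\in M_j$ implies $i\ge j$ and thus $v(M_i)\le v(M_j)$. Hence $x(M_j)\le n\,v(M_j)$. □

An injective valuation has only one ranking function, which is a list. Our question therefore has a geometric meaning: it asks whether every rankable valuation is a limit of generic ones.

**Proposition 2.2** *$(\mathcal F,v)$ has an exact list if and only if $v$ is a limit of injective valuations $v'$ for which $(\mathcal F,v')$ is rankable.*

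*Proof* Let $F_1,F_2,\dots$ be an exact list. The edge directions of the polytopes in (1) belong to a finite set that does not depend on $c$. Hence, for all sufficiently small $\varepsilon>0$ and all $c$, the lexicographic maximum also maximizes $\sum_i\varepsilon^iy_{F_i}$. The list is thus exact for the strictly decreasing values $v(F_i)+\varepsilon^i$.

Conversely, in a sequence of injective rankable valuations converging to $v$, infinitely many have the same list. Its output does not depend on the valuation and remains optimal in the limit. □

From now on, **$v\equiv1$ unless stated otherwise**.

## 3 Safe sets and traps

### 3.1 Safe sets

A *cover* of a family is a set that meets all its members. If $B$ is an inclusionwise minimal cover, each $p\in B$ has a *private* member $A$, that is, one with $A\cap B=\{p\}$. For $F\in\mathcal F(X)$, let

$$\kappa(F,X)=\max\{|F\cap B|\mid B\text{ is a minimal cover of }\mathcal F(X)\}.$$

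We call $F$ *safe in $X$* if $\kappa(F,X)=1$.

*Remark* Safety is the property of the uppermost path on which Ford and Fulkerson [9] base their algorithm. Its counterpart for stable sets and maximal cliques defines the strongly perfect graphs [3].

Our first lemma is a special case of a criterion of Boros, Gurvich and Hammer [5].

**Lemma 3.1** *A member $F\in\mathcal F(X)$ is unsafe in $X$ if and only if there are $p,q\in F$ and $A,A'\in\mathcal F(X)$ such that $p\in A\setminus A'$, $q\in A'\setminus A$, and $(A\cup A')\setminus\{p,q\}$ contains no member of $\mathcal F$.*

*Proof* If distinct $p,q\in F$ lie in a minimal cover $B$, take their private members. Then $(A\cup A')\setminus\{p,q\}$ misses $B$ and so contains no member. Conversely, the complement of $(A\cup A')\setminus\{p,q\}$ in $X$ is a cover of $\mathcal F(X)$. A minimal cover inside it must meet $A$ in $p$ and $A'$ in $q$. □

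The sets $F,A,A'$ in the lemma are distinct. So $F$ is safe if $|\mathcal F(X)|\le 2$. It is also safe under the following condition:

(N) Of any two elements of $F$, one lies in all members of $\mathcal F(X)$ that contain the other.

**Lemma 3.2** *If $\kappa(\mu(X),X)\le r$ whenever $\mathcal F(X)\ne\emptyset$, then every run has value at least $\operatorname{opt}(c)/r$.*

*Proof* Let $\tau(c)$ be the least $c$-weight of a cover of $\mathcal F$. Weak duality gives $\operatorname{opt}(c)\le\tau(c)$. Consider an iteration that selects $F=\mu(X)$ and changes $\gamma$ into $\gamma'$. Both vectors vanish outside $X$, so both $\tau(\gamma)$ and $\tau(\gamma')$ may be computed over the minimal covers of $\mathcal F(X)$. If such a cover $B$ attains $\tau(\gamma')$, then

$$\tau(\gamma)\le\gamma(B)=\gamma'(B)+y_F|F\cap B|\le\tau(\gamma')+r\,y_F .$$

At termination, $N\setminus X$ is a cover of residual weight $0$. Summation yields $\tau(c)\le r\sum_Fy_F$. □

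**Proposition 3.1** *$\mathcal F$ is rankable if and only if every non-empty $\mathcal F(Y)$ has a member that is safe in $Y$. For an arbitrary valuation, the condition remains necessary for those $Y$ with $v\equiv1$ on $\mathcal F(Y)$.*

*Proof* Sufficiency is Lemma 3.2 with $r=1$.

Now let $\mu$ be exact and $\mathcal F(Y)\ne\emptyset$. Starting from $X=N$, delete an element of $\mu(X)\setminus Y$ as long as there is one. This ends with a set $F=\mu(X)\subseteq Y$. Suppose that $|F\cap B|\ge2$ for a minimal cover $B$ of $\mathcal F(Y)$. Let $c$ be $1$ on $B$, $|B|$ on $Y\setminus B$, and $0$ elsewhere. The private members show that $\operatorname{opt}(c)\ge|B|$.

The above deletions form the beginning of a run for $c$, which next sets $y_F=1$. Only members of $\mathcal F(Y)$ receive positive values, and $\sum_Ay_A|A\cap B|\le|B|$. So this run has value at most $|B|-1$, a contradiction. □

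### 3.2 A min-max formula for lists

A non-empty subfamily $\mathcal R\subseteq\mathcal F$ is an *$r$-trap* if for every $F\in\mathcal R$ there is a set $X$, called a *window* of $F$, with

$$F\in\mathcal F(X)\subseteq\mathcal R\quad\text{and}\quad\kappa(F,X)\ge r .$$

For instance, $\mathcal F$ is a $1$-trap.

**Theorem 3.1** *For unit values, the list ratio equals the largest integer $r$ such that $\mathcal F$ contains an $r$-trap.*

*Proof* Let $\mathcal R$ be an $r$-trap and $L$ a list. Let $F$ be the first member of $\mathcal R$ in $L$, let $X$ be its window, and let $B$ be a minimal cover of $\mathcal F(X)$ with $|F\cap B|\ge r$. Define

$$c_p=\begin{cases}1&\text{if }p\in F\cap B\\ |F\cap B|&\text{if }p\in X\setminus B\\0&\text{otherwise.}\end{cases}$$

The private members of the elements of $F\cap B$ give $\operatorname{opt}(c)\ge r$. Only members of $\mathcal F(X)$ can receive a positive value, and $F$ is the first of them. It receives the value $1$, which exhausts the cover $B$. Hence $L(c)=1$.

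Now assume that there is no $(r+1)$-trap. Having chosen $F_1,\dots,F_{i-1}$, let $\mathcal R_i$ consist of the remaining members. As $\mathcal R_i$ is not an $(r+1)$-trap, some $F_i\in\mathcal R_i$ has $\kappa(F_i,X)\le r$ whenever $F_i\in\mathcal F(X)\subseteq\mathcal R_i$. These are exactly the sets $X$ on which the resulting list selects $F_i$. Lemma 3.2 gives $\rho\le r$. □

In particular, a family with unit values either has an exact list or has list ratio at least $2$. The elimination in the proof follows the pattern of smallest-last orderings [16] and of the algorithm in [2].

### 3.3 Substitution

Let $\mathcal G$ be a non-empty family of non-empty subsets of a set $N'$ disjoint from $N$, and let $p\in N$. *Substituting* $\mathcal G$ for $p$ replaces each member $F\ni p$ of $\mathcal F$ by all sets $(F\setminus \{p\})\cup G$ with $G\in\mathcal G$. Let $\mathcal H$ be the resulting family on $(N\setminus\{p\})\cup N'$.

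**Lemma 3.3** *The minimal covers of $\mathcal H$ arise from those of $\mathcal F$ by replacing $p$, if present, with a minimal cover of $\mathcal G$. If $\mathcal F$ and $\mathcal G$ are rankable, so is $\mathcal H$.*

*Proof* Given $B$, add $p$ to $B\cap N$ if $B\cap N'$ covers $\mathcal G$. The resulting set covers $\mathcal F$ if and only if $B$ covers $\mathcal H$. This gives the first (well-known) assertion. Consequently, a safe member of $\mathcal F$ stays safe when $p$, if present, is replaced with a safe member of $\mathcal G$.

If $\mathcal G(X\cap N')$ is empty, then $\mathcal H(X)=\mathcal F(X\cap N)$. Otherwise, $\mathcal H(X)$ arises by substituting $\mathcal G(X\cap N')$ into $\mathcal F((X\cap N)\cup \{p\})$. In both cases, a non-empty $\mathcal H(X)$ has a safe member, and Proposition 3.1 applies. □

## 4 Convex structures with a large list ratio

### 4.1 Guards

Rankability is a condition on all subsets of $N$, whereas a trap involves only its windows. The next construction lets us exempt subsets from the condition while leaving the windows intact.

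Let $\mathcal C$ be a clutter on $N$ and $K$ a set of two-element subsets of $N$, called *conflicts*. A set is *stable* if it contains no conflict. We assume that all members of $\mathcal C$ are stable. Put $\hat p=\{p\}$ if $p$ is in no conflict, and otherwise

$$\hat p=\{(p,e,i)\mid p\in e\in K,\ i=1,2\}.$$

Write $\hat X=\bigcup_{p\in X}\hat p$. The clutter $\mathcal C^K$ on $\hat N$ consists of the sets $\hat F$ with $F\in\mathcal C$ and of two *guards*

$$\{(p,e,1),(q,e,1)\}\quad\text{and}\quad\{(p,e,2),(q,e,2)\}$$

for each conflict $e=\{p,q\}$. Note that $|\hat N|\le|N|+4|K|$.

**Lemma 4.1**

(a) *If $X$ is stable, then $\mathcal C^K(\hat X)=\{\hat F\mid F\in\mathcal C(X)\}$, and $\kappa(\hat F,\hat X)=\kappa(F,X)$ for all $F\in\mathcal C(X)$.*

(b) *$\mathcal C^K$ is rankable if and only if, for every stable $X$, the family $\mathcal C(X)$ is empty or has a safe member.*

*Proof* If $X$ is stable, then $\hat X$ contains no guard. So (a) follows from Lemma 3.3, applied to the one-member families $\{\hat p\}$. Necessity in (b) follows from (a) and Proposition 3.1.

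For sufficiency, let $Y\subseteq\hat N$. If $Y$ contains no guard, then $X=\{p\mid\hat p\subseteq Y\}$ is stable and $\mathcal C^K(Y)=\mathcal C^K(\hat X)$, so (a) applies.

Suppose that $Y$ contains a guard, say $\{(p,e,1),(q,e,1)\}$. Every other member containing $(p,e,1)$ contains $(p,e,2)$, and likewise for $q$. Hence the union of any candidates $A,A'$ in Lemma 3.1 contains the second guard of $e$, which is disjoint from the first. So the first guard is safe in $Y$. □

*Example 4.1* Let $\mathcal C$ be the edge set of a cycle of length $8$, with one conflict between two opposite vertices. Stable sets induce forests, and a pendant edge satisfies (N). So $\mathcal C^K$ is rankable. On the other hand, any four consecutive vertices are stable, and the middle edge is unsafe in the path they induce. So the eight sets $\hat F$ form a $2$-trap.

### 4.2 A linear lower bound

**Theorem 4.1** *For every $r\ge3$, there is a rankable clutter with unit values on $8r+192$ elements whose list ratio is at least $r$. Hence the largest list ratio of a rankable pair $(\mathcal F,v)$ on $n$ elements is $\Theta(n)$.*

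*Proof* Take four *layers*, indexed by $\mathbb Z_4$, each consisting of two *blocks* of $r$ elements. All blocks are disjoint. In each block $Z$, distinguish two elements $z^0,z^1$, and introduce two new elements $\ell^0_Z,\ell^1_Z$, the *labels* of $Z$. If $Z^0,Z^1$ are the blocks of the layer after that of $Z$, put

$$U^i_Z=Z^i\cup\{\ell_Z^i\}\qquad(i=0,1).$$

The family $\Phi_Z$ consists of two *outer* members and $r-2$ *inner* members:

$$U_Z^0\cup\{z^0\},\qquad U_Z^1\cup\{z^1\},\qquad U^0_Z\cup U^1_Z\cup\{z\}\quad(z\in Z\setminus\{z^0,z^1\}).$$

Let $\mathcal C$ be the union of the eight families $\Phi_Z$. Two labels are in conflict if they belong to distinct blocks whose layers have the same parity. Then $\mathcal C$ is a clutter with stable members. There are $48$ conflicts, and each label is in one, so $\mathcal C^K$ has $8r+192$ elements.

We first show that $\mathcal C^K$ is rankable. Let $X$ be stable with $\mathcal C(X)\ne\emptyset$. It contains labels of at most one block of each parity. Hence there are blocks $Y,Z$, with $Z$ in the layer after that of $Y$, such that

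$$\mathcal C(X)\subseteq\Phi_Y\cup\Phi_Z\quad\text{and}\quad\mathcal C(X)\cap\Phi_Z\ne\emptyset .$$

Every member of $\Phi_Y$ misses $U^0_Z\cup U^1_Z$, and it either contains or misses $Z$.

Suppose that $X$ contains an outer member of $\Phi_Z$, say $F=U^0_Z\cup\{z^0\}$. The elements of $U^0_Z$ all lie in the same members of $\mathcal C(X)$. So in Lemma 3.1 we need only consider $p=z^0$ and $q\in U^0_Z$. Then $A$ belongs to $\Phi_Y$ and contains $z^1$, while $A'$ is an inner member of $\Phi_Z$ and contains $U^1_Z$. Thus $(A\cup A')\setminus\{p,q\}$ contains the other outer member, and $F$ is safe.

Otherwise, $X$ contains an inner member $F=U^0_Z\cup U^1_Z\cup\{z\}$ but no outer member of $\Phi_Z$. Then $z^0\notin X$, so $z$ lies in no other member of $\mathcal C(X)$. The remaining elements of $F$ all lie in the same members of $\mathcal C(X)$. So $F$ satisfies (N). By Lemma 4.1(b), $\mathcal C^K$ is rankable.

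It remains to find a trap. Any $F\in\Phi_Y$ contains a block $Z$ of the next layer. The set $X=F\cup U^0_Z\cup U^1_Z$ is stable and contains only one element of $Y$. Therefore

$$\mathcal C(X)=\{F\}\cup\Phi_Z .$$

The block $Z$ covers this family, and each of its elements has a private member in $\Phi_Z$. As $Z\subseteq F$, we get $\kappa(F,X)\ge r$. By Lemma 4.1(a), $\{\hat F\mid F\in\mathcal C\}$ is an $r$-trap in $\mathcal C^K$. Theorem 3.1 and Proposition 2.1 complete the proof. □

### 4.3 Random lists and collections of lists

The capacities in the proof of Theorem 3.1 depend on the list. One might therefore hope to do better by drawing a list at random, or by trying several lists and keeping the best result.

**Theorem 4.2** *There is a constant $C$ with the following property. For all integers $r\ge2$ and $h\ge1$, there are a rankable clutter with unit values on at most $Chr^{17}$ elements and a random $(0,1)$-vector $c$ such that $\operatorname{opt}(c)=hr$ always holds, while every list $L$ satisfies*

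$$\mathbb E\,L(c)\le3h\qquad\text{and}\qquad\Pr[L(c)\ge5h]\le \exp(-2h/(3r)).$$

*Proof* We combine a line system of Ruzsa–Szemerédi type [20] with the probabilistic argument of Nešetřil and Rödl [18] for ordering properties.

Choose a prime $q=O(r^3\log r)$ with $q>3r^3\ln(r^2q^2)$. On the point set $V=\{1,\dots,r^2\}\times\mathbb F_q^2$, consider the $q^3$ *lines*

$$\{(i,\ x+i\,(a,a^2))\mid i=1,\dots,r^2\}\qquad(x\in\mathbb F_q^2,\ a\in\mathbb F_q).$$

Two points lie on at most one line. Consider three pairwise collinear points, with first coordinates $i,j,k$. The directions $d_1,d_2,d_3$ of the connecting lines satisfy

$$(j-i)d_1+(k-j)d_2+(i-k)d_3=0 .$$

The coefficients are non-zero and sum to $0$. Any two or three distinct points of the parabola $\{(a,a^2)\}$ are affinely independent, so $d_1=d_2=d_3$, and the three lines coincide. Hence every set of pairwise collinear points lies on a line.

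On each line $e$, choose an $r$-subset $S_e$ uniformly and independently. Given a linear order of $V$, call $e$ *lucky* if its first point is in $S_e$. This has probability $1/r$. By the Chernoff bound, more than $2q^3/r$ lines are lucky with probability at most $\exp(-q^3/(3r))$, which is less than $1/|V|!$ by the choice of $q$. So we can fix the sets $S_e$ such that, *for every order of $V$, at most a fraction $2/r$ of the lines is lucky*.

The ground set consists of $V$ and the sets $T_e=\{(e,w)\mid w\in S_e\}$. Let $\mathcal C$ have the members

$$F_u=\{u\}\ \cup\ \{(e,u)\mid u\in S_e\}\ \cup\bigcup_{e:\ u\in e\setminus S_e}T_e\qquad(u\in V).$$

The conflicts are the pairs of non-collinear points. Then $\mathcal C^K$ has at most $|V|+rq^3+2|V|^2=O(r^{17})$ elements.

If $X$ is stable, all $u$ with $F_u\subseteq X$ lie on one line $e$, and these sets $F_u$ are pairwise disjoint outside $T_e$. If one such $u$ is in $S_e$, then $|F_u\cap T_e|=1$ and $F_u$ satisfies (N). Otherwise they all contain $T_e$, and they all satisfy (N). So $\mathcal C^K$ is rankable by Lemma 4.1.

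Let $e$ be a uniformly random line, put $X=\bigcup_{u\in e}F_u$, and let $c$ be the incidence vector of $\hat X$. The set $X$ is stable, so the members inside $\hat X$ are the $\hat F_u$ with $u\in e$. They are covered by $T_e$, and those with $u\in S_e$ are pairwise disjoint. Thus $\operatorname{opt}(c)=r$. A list $L$ induces an order of $V$. Unless $e$ is lucky, the first member inside $\hat X$ exhausts $T_e$, and $L(c)=1$.

Finally, take $h$ disjoint copies with independent capacities. Their union is rankable by Lemma 3.3, applied to a family of $h$ singletons. If $J$ counts the copies whose line is lucky, then $L(c)\le h+rJ$. Here $J$ is a sum of independent indicators with $\mathbb EJ\le2h/r$. This gives the bound on the expectation, and the Chernoff bound gives $\Pr[J\ge4h/r]\le \exp(-2h/(3r))$. □

Taking $h=1$ and averaging, we see that every probability distribution on lists loses a factor $r/3=\Omega(n^{1/17})$ in expectation for some $c$. Taking $r$ fixed and $h$ large, we see that any collection of fewer than $\exp(2h/(3r))=2^{\Omega(n)}$ lists admits a vector $c$ on which all of them lose a factor greater than $r/5$.

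*Remark* For a rankable family with unit values, the best of $n!$ suitable lists is always optimal. An exact ranking function has at most $n!$ deletion sequences, and each run is reproduced by a list that starts with the sets it selects.

## 5 Recognition

In this section, a family is given by an explicit enumeration of its members.

**Proposition 5.1** *For unit values, one can find an exact list, or establish that none exists, in polynomial time.*

*Proof* Carry out the elimination in the proof of Theorem 3.1 with $r=1$. A member $F\in\mathcal R_i$ is ineligible precisely when there are $p,q,A,A'$ as in Lemma 3.1 with $\mathcal F(F\cup A\cup A')\subseteq\mathcal R_i$. This can be tested by enumeration. If no member of $\mathcal R_i$ is eligible, then $\mathcal R_i$ is a $2$-trap. □

By Lemma 3.1, a rankable family with unit values also has an exact ranking function that can be evaluated in polynomial time. The difficulty lies in deciding whether one exists. In part (b) below, (1) is a transportation problem in inequality form.

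**Theorem 5.1** *Deciding whether $(\mathcal F,v)$ is rankable is*

(a) *coNP-complete for clutters with unit values and members of size at most $3$;*

(b) *coNP-hard for edge sets of bipartite graphs with values in $\{1,2\}$.*

*Proof* In (a), a non-empty $\mathcal F(Y)$ without a safe member certifies a negative answer, and Lemma 3.1 allows us to check it.

For hardness, we adapt the reduction for paths with forbidden pairs [12]. Let $\varphi$ be a 3-CNF formula with $k\ge3$ clauses. Take vertices $j_i$ with $i\in\mathbb Z_k$. For each literal occurrence in the $i$-th clause, join $j_i$ to $j_{i+1}$ by a new path of even length, called a *strand*. The resulting graph $G$ is bipartite.

Two strands *clash* if they belong to the same clause or to complementary literals. For each clashing pair, create a conflict between inner vertices of the two strands that lie in different colour classes. With strands of length $O(k)$, we can make the ends of all conflicts distinct and pairwise non-adjacent in $G$. Let $K$ be the set of conflicts.

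A cycle of $G$ consists either of two strands of one clause or of one strand from each clause. So if $\varphi$ is unsatisfiable, every stable set induces a forest. If $\varphi$ is satisfiable, some stable set $Y$ induces a cycle of length greater than $4$. A pendant edge of a forest satisfies (N). In such a cycle, every edge is unsafe by Lemma 3.1, applied to its two neighbouring edges. By Lemma 4.1, $E(G)^K$ is rankable if and only if $\varphi$ is unsatisfiable. Its members have size at most $3$, which proves (a).

For (b), let $\mathcal F=E(G)\cup K$, with value $1$ on $E(G)$ and $2$ on $K$. This is the edge set of a bipartite graph. If $\varphi$ is satisfiable, the set $Y$ violates the necessary condition of Proposition 3.1.

If $\varphi$ is unsatisfiable, let $\mu(X)$ be a conflict inside $X$ if there is one, and otherwise a pendant edge of the forest induced by $X$. Consider an iteration with $F=\mu(X)$ and residual capacities $\gamma$, and put $\delta=\min_{p\in F}\gamma_p$. Take an optimal solution $y^*$ for $\gamma$ with $y^*_F$ maximal.

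If $y^*_F<\delta$, we can raise $y^*_F$ by some $\varepsilon>0$ after lowering one other edge by $\varepsilon$ at each saturated end of $F$. If $F\in K$, these are at most two edges of value $1$, because $K$ is a matching. If $F$ is pendant, at most one edge, of value $1$, is lowered. In both cases optimality is preserved, contrary to the choice of $y^*$. Hence $y^*_F=\delta$, and the new residual vector $\gamma'$ satisfies

$$\operatorname{opt}(\gamma)=\delta\,v(F)+\operatorname{opt}(\gamma').$$

Summing over the iterations shows that $\mu$ is exact. □

*Remark* The size $3$ in (a) is the least for which the two models differ on clutters with unit values. By Lemma 3.1, a rankable graph has no induced cycle of length other than $4$. Its bipartite adjacency matrix is therefore totally balanced and can be ordered so as to avoid the submatrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ [15]. The lexicographic list of the edges then always selects a safe edge (cf. the feasibility sequences of [1]).

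## 6 Flows in acyclic networks

Let $N$ now be the arc set of an acyclic network with source $s$ and sink $t$, and let $\mathcal F$ be the clutter of its directed $(s,t)$-paths. Then (1) is the maximum flow problem, and the greedy algorithm augments without ever cancelling flow. Replacing an arc by a network is a substitution in the sense of Sect. 3.3. The guard construction need not produce a path clutter, so we give a direct argument.

**Lemma 6.1** *Let the path $P$ be unsafe in $X$. Then $P$ has distinct inner vertices $a$ and $b$, in this order, such that*

(i) *$X$ contains an $(s,b)$-path $Q$ and an $(a,t)$-path $R$ that are vertex-disjoint;*

(ii) *at least two arcs of $X$ leave $a$, and at least two enter $b$.*

*Proof* Let $B$ be a minimal cover containing two arcs of $P$. In $X\setminus B$, let $S$ be the set of vertices reachable from $s$, and $T$ the set of vertices from which $t$ is reachable. These sets are disjoint. The private paths show that every arc of $B$ leads from $S$ to $T$. So some $a\in T$ precedes some $b\in S$ on $P$. Choose such a pair as close together as possible.

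Paths $Q$ within $S$ and $R$ within $T$ give (i). The successor of $a$ on $P$ is not in $T$, and the predecessor of $b$ is not in $S$. So $R$ and $Q$ supply the second arcs required in (ii). □

### 6.1 A network without an exact list

The network $D$ has the vertices

$$s,\ 1,\ 2,\ 3,\ 4,\ 5,\ z,\ \bar5,\ \bar4,\ \bar3,\ \bar2,\ \bar1,\ t,$$

written in topological order, and the $22$ arcs

$$\begin{array}{ccccccccccc}
s1&sz&12&14&23&25&34&3z&45&5z&4\bar1\\
\bar1t&zt&\bar2\bar1&\bar4\bar1&\bar3\bar2&\bar5\bar2&\bar4\bar3&z\bar3&\bar5\bar4&z\bar5&1\bar4 .
\end{array}$$

Reversing the vertex order and all arcs maps $D$ to itself and exchanges the two rows. We write $\bar P$ for the image of a path $P$ under this *reflection*.

**Lemma 6.2** *The path clutter of $D$ is rankable.*

*Proof* We must find a safe path in every $X$ that contains an $(s,t)$-path. We may assume that each arc of $X$ lies on such a path in $X$. If $sz,zt\in X$, the path $szt$ is safe, since it has only one inner vertex. By reflection, we may therefore assume $sz\notin X$. All paths leaving $s$ then pass through $1$, which excludes $a=1$ in Lemma 6.1.

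*Case 1: $1\bar4\in X$.* If $\bar4\bar1\in X$, take $s1\bar4\bar1t$. The only candidate pair is $(a,b)=(\bar4,\bar1)$, and it violates (i) because every $(\bar4,t)$-path contains $\bar1$. If $\bar4\bar1\notin X$, then $X$ contains $s1\bar4\bar3\bar2\bar1t$. Only one arc of $X$ leaves each of $\bar4,\bar3,\bar2,\bar1$, so this path is safe by (ii).

*Case 2: $1\bar4\notin X$ and $4\bar1\in X$.* Take $s14\bar1t$ if $14\in X$, and $s1234\bar1t$ otherwise. For the first path, the only candidate pair is $(4,\bar1)$. For the second, (ii) forces $b=\bar1$. In both situations, every $(s,4)$-path in $X$ contains $a$. So $Q$ cannot use the arc $4\bar1$ and must pass through $z$. But $R$ avoids $\bar1$ and must also pass through $z$. Hence the chosen path is safe.

*Case 3: $1\bar4,4\bar1\notin X$.* Let $M$ be the network from $1$ to $z$ induced by $\{1,2,3,4,5,z\}$. It has four paths. By (ii), the paths $145z$ and $123z$ are safe in every subset of $M$ that contains them. A subset containing neither has at most two paths. So $M$ is rankable, and so is its reflection $\bar M$.

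The network with the arcs $s1,\ 1z,\ zt,\ z\bar1,\ \bar1t$ has two paths and is rankable as well. Substituting $M$ for $1z$ and $\bar M$ for $z\bar1$ yields a network containing $X$, which is rankable by Lemma 3.3. □

Now consider the paths

$$P_0=s14\bar1t,\quad P_1=s145zt,\quad P_2=s125zt,\quad P_3=s123zt,\quad P_4=s1234\bar1t,$$

and let $\mathcal R$ consist of these five paths and their reflections.

**Lemma 6.3** *$\mathcal R$ is a $2$-trap. More precisely, each $P\in\mathcal R$ has a window with a minimal cover $\{e,f\}\subseteq P$ formed by two of the twelve* special *arcs*

$$12,\ 14,\ 23,\ 5z,\ zt,\ \bar1t,\qquad\bar2\bar1,\ \bar4\bar1,\ \bar3\bar2,\ z\bar5,\ sz,\ s1 .$$

*Proof* In each row of the table, $P\cup A\cup A'$ contains exactly the three $(s,t)$-paths $P,A,A'$. Moreover, $e\in (P\cap A)\setminus A'$ and $f\in (P\cap A')\setminus A$.

| $P$ | $A$ | $A'$ | $e$ | $f$ |
|---|---|---|---|---|
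| $P_0$ | $P_1$ | $\bar P_0$ | $14$ | $\bar1t$ |
| $P_1$ | $P_0$ | $P_2$ | $14$ | $5z$ |
| $P_2$ | $P_3$ | $P_1$ | $12$ | $5z$ |
| $P_3$ | $P_4$ | $P_2$ | $23$ | $zt$ |
| $P_4$ | $P_3$ | $P_0$ | $23$ | $\bar1t$ |

So $P\cup A\cup A'$ is the required window. Reflection gives the other five windows. □

*Remark* The ranking function of Lemma 6.2 starts with $szt$. It continues with $\bar P_0$ if $sz$ is deleted and with $P_0$ if $zt$ is deleted, although both paths are available in both cases. For unit capacities on $P_0\cup\bar P_0$ and zero elsewhere, the two runs return different optimal vectors. So the uniqueness of the greedy vector asserted in [8, Lemma 4.1] holds for lists but not for all ranking functions. This is why our definition of exactness refers to all runs.

### 6.2 A polynomial lower bound

**Theorem 6.1** *For every $k\ge0$, there is an acyclic network $D_k$ with $m<2\cdot12^k$ arcs such that*

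(a) *some ranking function yields a maximum flow for all capacities;*

(b) *every list $L$ of the $(s,t)$-paths admits integral capacities $c$ with $L(c)=1$ and*

$$\operatorname{opt}(c)\ \ge\ 2^k\ >\ (m/2)^{0.278}.$$

*Proof* Let $D_0$ be a single arc, and obtain $D_{k+1}$ from $D$ by replacing each special arc with a copy of $D_k$. The numbers of arcs satisfy $m_{k+1}=12m_k+10$, so $m_k+1\le2\cdot12^k$. Lemmas 3.3 and 6.2 give (a).

We construct a $2^k$-trap $\mathcal R_k$ in $D_k$, starting from the single path of $D_0$. Let $\mathcal R_{k+1}$ consist of the paths obtained from members of $\mathcal R$ by replacing each special arc with a member of $\mathcal R_k$ in the corresponding copy.

Suppose that $P'\in\mathcal R_{k+1}$ arises from $P\in\mathcal R$. Take the window $X$ of $P$ and the cover $\{e,f\}$ from Lemma 6.3. Form $X'$ from $X$ as follows:

- Replace $e$ and $f$ with windows of the corresponding subpaths of $P'$.
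- Replace every other special arc of $X$ with a single member of $\mathcal R_k$, using the subpath of $P'$ if the arc lies on $P$.

Then $P'\subseteq X'$, and all $(s,t)$-paths in $X'$ belong to $\mathcal R_{k+1}$. By induction, the two inserted windows have minimal covers $B_e$ and $B_f$, each containing at least $2^k$ arcs of $P'$. By Lemma 3.3, $B_e\cup B_f$ is a minimal cover of the paths in $X'$. Hence $\kappa(P',X')\ge2^{k+1}$.

The capacities from the proof of Theorem 3.1 now yield (b), since $\log 2/\log12>0.278$. □

*Remark* The largest list ratio of a rankable acyclic network thus lies between $\Omega(m^{0.278})$ and $m$. We do not know the right exponent, nor whether the hardness in Theorem 5.1 extends to networks.
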